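# Optimal Multiclass U-Calibration Error from Fair Coins

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit *online multiclass U-calibration*, in which one sequence of forecasts over $K$ classes must have small regret under every bounded proper loss. Luo, Senapati and Sharan (2024) proved that the minimax pseudo U-calibration error after $T$ rounds is $\Theta(\sqrt{KT})$. We give a short, self-contained proof in which both bounds reduce to the mean absolute value of a sum of fair signs. For the upper bound, the forecaster averages a random half of the past outcomes, and a symmetry argument gives the original guarantee of $4\sqrt{KT}$ against adaptive adversaries. For the lower bound, the adversary pairs the classes and tosses coins within pairs, forcing regret $\sqrt{KT}/5$ under one fixed proper loss whenever $T\ge K/2$.

## 1 Introduction

A forecaster repeatedly announces probabilities for $K\ge2$ possible outcomes. In round $t=1,\dots,T$ she chooses $p_t$ in the simplex $\Delta_K$ and then sees an outcome $y_t\in\mathcal E:=\{e_1,\dots,e_K\}$. Her regret under a loss $\ell$ is
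$$\mathrm{Reg}_\ell:=\sum_{t=1}^T\ell(p_t,y_t)-\inf_{p\in\Delta_K}\sum_{t=1}^T\ell(p,y_t).$$

Different users of the forecasts may care about different losses. Kleinberg et al. (2023) therefore asked for small regret over the whole class $\mathcal L$ of proper losses with values in $[-1,1]$. They introduced the *U-calibration error* and the *pseudo U-calibration error*,
$$\mathsf{UCal}:=\mathbb E\Big[\sup_{\ell\in\mathcal L}\mathrm{Reg}_\ell\Big]\ \ge\ \mathsf{PUCal}:=\sup_{\ell\in\mathcal L}\mathbb E[\mathrm{Reg}_\ell],$$
and achieved $\mathsf{PUCal}=O(K\sqrt T)$.

The main theorem of Luo et al. (2024) determines the optimal order of $\mathsf{PUCal}$. It has two parts. An efficient forecaster achieves $\mathsf{PUCal}\le4\sqrt{KT}$ against adaptive adversaries (their Corollary 1). Conversely, for $T\ge12K$, one proper loss lets an oblivious adversary force expected regret $\Omega(\sqrt{KT})$ on any forecaster (their Theorem 2).

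Their upper bound imports a regret theorem of Daskalakis and Syrgkanis (2016), and their lower bound imports a reverse Chernoff inequality of Klein and Young (1999). A later proof of the upper bound by Dewasurendra (2026) uses calculus on the simplex. This paper asks: *can both bounds be read off from the definition of properness and the moments of a coin-tossing sum?* We show that they can.

### 1.1 Contributions and Technical Overview

Let $S_m$ be a sum of $m$ independent fair signs. We prove the full theorem from the estimate $\sqrt{m/3}\le\mathbb E|S_m|\le\sqrt m$, whose short proof is included.

- In Section 3.1, the forecaster keeps each past outcome with probability $1/2$ and predicts the average of those kept. We compare her loss with the growth of the optimal loss on the kept data. The excess is at most twice the absolute correlation between one fair sign and a bounded random variable. At the $k$-th occurrence of a class, that variable is symmetric in $k$ signs, so the correlation is at most $\mathbb E|S_k|/k$. Summing gives $4\sqrt{KT}$.

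- In Section 3.2, the loss makes a unit bet on the likelier member of each pair of classes. Against fair coins, every forecaster breaks even in expectation. The best forecast in hindsight gains $\mathbb E|S_m|$ from each pair that is used $m$ times.

- In Section 4, we note that the same forecaster has logarithmic regret for Lipschitz proper losses. The main theorem does not depend on this.

The table lists the steps of earlier proofs that are removed.

| Earlier proof | Steps no longer needed |
|---|---|
| Upper bound by geometric noise (Daskalakis and Syrgkanis, 2016; Luo et al., 2024) | Bounding the cost of hallucinated outcomes; comparing the noise law with its shift; tuning the noise to $K$ and $T$ to balance the two |
| Upper bound by Dirichlet sampling (Dewasurendra, 2026) | The count-deletion identity, with its almost-everywhere differentiation, integration by parts and boundary limits; the total variation estimate; the separate case of a class's first occurrence |
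| Lower bound (Luo et al., 2024) | The supergradient representation of proper losses; the reverse Chernoff bound for biased coins |

The upper bound keeps its constant and does not require knowing $T$. The lower-bound constant improves from $\sqrt3\,e^{-27}$ to $1/5$, and its range widens from $T\ge12K$ to $T\ge K/2$.

### 1.2 Related Work

The closest work is Dewasurendra (2026), who draws each forecast from the Dirichlet distribution whose parameters are the current counts. We keep the outline of that analysis: resample the data without bias, telescope an averaged optimal loss, and charge $O(1/\sqrt k)$ to the $k$-th occurrence of each class. Our contribution is the proof of Lemma 2, where symmetry among coins replaces both analytic lemmas of that argument. Frongillo et al. (2026a) began the study of forecasters that also adapt to easy losses. Frongillo et al. (2026b) build on the Dirichlet identity to treat all proper losses, and recover the $\Theta(\sqrt{KT})$ rate within that theory.

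The sampling rule is not new. It is the *sampled fictitious play* of Li and Tewari (2018) applied to forecasting, and is related to the dropout perturbations of van Erven et al. (2014). Li and Tewari also encode the sample by fair signs. They use Littlewood–Offord theory to obtain regret $O(N^2\sqrt{T\log\log T})$ for a learner with $N$ actions, whereas our bound depends only on the number of outcomes.

The other ingredients are classical. Inequality (4) is one step of the be-the-leader argument (Kalai and Vempala, 2005). The symmetry in (5) is the one that bounds influences of symmetric monotone Boolean functions (O'Donnell, 2014, Chapter 2). The lower bound places a binary V-shaped loss (Kleinberg et al., 2023) on each pair and adds up independent coin-guessing games, as Ben-David et al. (2009) do for online classification.

## 2 Preliminaries

**Notation.** A *fair sign* is uniform on $\{-1,+1\}$, and $\operatorname{sign}(0)=0$. The vector of counts after round $t$ is $n_t:=\sum_{s\le t}y_s$. For a vector $x$ of $K$ nonnegative integers, let $\mu(x):=x/\|x\|_1$, with $\mu(0)$ the uniform distribution.

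**Proper losses.** A loss $\ell:\Delta_K\times\mathcal E\to\mathbb R$ is *proper* if, for each $q\in\Delta_K$, the function $p\mapsto\mathbb E_{y\sim q}[\ell(p,y)]$ is minimized at $q$. Write $L(p,x):=\sum_i x_i\,\ell(p,e_i)$ for the total loss of $p$ on data with counts $x$. This is linear in $x$. Taking $q=\mu(x)$ in the definition gives
$$L(\mu(x),x)=\min_pL(p,x), \tag{1}$$
which also holds for $x=0$. The benchmark in the regret is $\min_pL(p,n_T)$.

**Adversaries.** An *oblivious* adversary fixes all outcomes in advance. An *adaptive* adversary may choose $y_t$ using everything that happened before round $t$, but does not see the forecaster's coins in round $t$.

**Sums of fair signs.** We use a standard case of Khintchine's inequality, with its usual proof.

**Lemma 1.** *For every $m\ge1$, we have $\sqrt{m/3}\le\mathbb E|S_m|\le\sqrt m$.*

*Proof.* Expanding gives $\mathbb ES_m^2=m$ and $\mathbb ES_m^4=m+3m(m-1)\le3m^2$. The upper bound is Cauchy–Schwarz. For the lower bound, Hölder's inequality applied to $S_m^2=|S_m|^{2/3}|S_m|^{4/3}$ gives $m^3\le(\mathbb E|S_m|)^2\cdot3m^2$. ∎

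## 3 Optimal U-calibration Error

### 3.1 Algorithm

Given data with counts $n$, assign an independent fair sign to each item and keep the items with sign $+1$. Let $\mathrm{Half}(n)$ be the law of the kept counts. Its coordinates are independent $\mathrm{Binomial}(n_i,1/2)$ variables.

> **Algorithm 1 (average a random half).** In round $t$, draw $X\sim\mathrm{Half}(n_{t-1})$ with fresh signs and predict $p_t=\mu(X)$.

**Theorem 1.** *Against every adaptive adversary, Algorithm 1 has $\mathsf{PUCal}\le4\sqrt{KT}$.*

Fix $\ell\in\mathcal L$ and define
$$\Phi(n):=2\,\mathbb E_{X\sim\mathrm{Half}(n)}\Big[\min_pL(p,X)\Big].$$
The expectation of a minimum is at most the minimum of the expectations, and $2\,\mathbb EX=n$. Hence
$$\Phi(0)=0,\qquad\Phi(n)\le\min_pL(p,n). \tag{2}$$
It therefore suffices to compare each round's loss with the increase in $\Phi$.

**Lemma 2.** *For every count vector $n$ and class $i$, with $X\sim\mathrm{Half}(n)$,*
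$$\mathbb E[\ell(\mu(X),e_i)]\le\Phi(n+e_i)-\Phi(n)+\frac2{\sqrt{n_i+1}}.$$

*Proof.* Put $k=n_i+1$, and let $\sigma_1,\dots,\sigma_{k-1}$ be the signs of the items of class $i$. Add one more item of that class, with an independent fair sign $\sigma_k$, and set
$$X':=X+\tfrac{1+\sigma_k}2\,e_i\sim\mathrm{Half}(n+e_i),\qquad\lambda:=\ell(\mu(X'),e_i)\in[-1,1].$$

The sign $\sigma_k$ is independent of $X$, and $X'=X$ when $\sigma_k=-1$. Thus
$$\mathbb E[\ell(\mu(X),e_i)]=\mathbb E[\lambda\mid\sigma_k=-1]=\mathbb E[(1-\sigma_k)\lambda]. \tag{3}$$

By (1), the forecast $\mu(X')$ attains the minimum for $X'$. It is also a candidate in the minimum for $X$. Thus
$$\Phi(n+e_i)-\Phi(n)\ge2\,\mathbb E\big[L(\mu(X'),X')-L(\mu(X'),X)\big]=\mathbb E[(1+\sigma_k)\lambda]. \tag{4}$$

Permuting $\sigma_1,\dots,\sigma_k$ does not change $X'$, so $\mathbb E[\sigma_j\lambda]$ is the same for all $j\le k$. Thus
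$$\big|\mathbb E[\sigma_k\lambda]\big|=\frac{\big|\mathbb E[(\sigma_1+\dots+\sigma_k)\lambda]\big|}k\le\frac{\mathbb E|S_k|}k\le\frac1{\sqrt k}. \tag{5}$$

The right sides of (3) and (4) differ by $2\,\mathbb E[\sigma_k\lambda]$, so (5) proves the lemma. ∎

*Proof of Theorem 1.* Write $y_t=e_{i_t}$. Given the history before round $t$ and the outcome $y_t$, the signs drawn in round $t$ are still independent and fair. Lemma 2 therefore bounds the conditional expectation of $\ell(p_t,y_t)$ by
$$\Phi(n_t)-\Phi(n_{t-1})+\frac2{\sqrt{n_{t,i_t}}}.$$
Along every outcome sequence, these bounds add up to
$$\Phi(n_T)+\sum_{i=1}^K\sum_{k=1}^{n_{T,i}}\frac2{\sqrt k}\ \le\ \min_pL(p,n_T)+4\sum_{i=1}^K\sqrt{n_{T,i}}\ \le\ \min_pL(p,n_T)+4\sqrt{KT}.$$
Here we used (2), the bound $\sum_{k\le m}k^{-1/2}\le2\sqrt m$, and Cauchy–Schwarz. Taking expectations gives $\mathbb E[\mathrm{Reg}_\ell]\le4\sqrt{KT}$. The algorithm does not depend on $\ell$, so the same bound holds for $\mathsf{PUCal}$. ∎

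### 3.2 Lower Bound

**Theorem 2.** *For every $K\ge2$ there is a loss $\ell\in\mathcal L$ with the following property. For every $T\ge K/2$ and every randomized forecaster, some fixed sequence $y_1,\dots,y_T$ gives $\mathbb E[\mathrm{Reg}_\ell]\ge\sqrt{KT}/5$.*

*Proof.* Form $d:=\lfloor K/2\rfloor\ge K/3$ disjoint pairs of classes. Put $v_j:=e_{2j-1}-e_{2j}$ for $j\le d$, and define
$$\ell(p,y):=-\sum_{j=1}^d\operatorname{sign}(\langle v_j,p\rangle)\,\langle v_j,y\rangle.$$
For $y\in\mathcal E$, at most one term is nonzero, so $|\ell|\le1$. For $q\in\Delta_K$,
$$\mathbb E_{y\sim q}[\ell(p,y)]=-\sum_j\operatorname{sign}(\langle v_j,p\rangle)\,\langle v_j,q\rangle\ge-\sum_j|\langle v_j,q\rangle|,$$
with equality at $p=q$. So $\ell$ is proper, and the benchmark equals $-\sum_j|\langle v_j,n_T\rangle|$.

Let the adversary visit the pairs cyclically, each time choosing a member of the current pair by an independent fair coin. Then $y_t$ is independent of $p_t$, and $\mathbb E\langle v_j,y_t\rangle=0$ for every $j$. The forecaster's expected loss is therefore zero.

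Since $T\ge d$, pair $j$ is visited $m_j\ge\lfloor T/d\rfloor\ge T/(2d)$ times. The quantity $\langle v_j,n_T\rangle$ is a sum of $m_j$ independent fair signs. By Lemma 1,
$$\mathbb E[\mathrm{Reg}_\ell]=\sum_{j=1}^d\mathbb E|S_{m_j}|\ge d\sqrt{\frac T{6d}}\ge\sqrt{\frac{KT}{18}}\ge\frac{\sqrt{KT}}5.$$
Some realization of the adversary's coins achieves at least this average. ∎

Together, the two theorems give the main result of Luo et al. (2024).

**Corollary 1.** *For $K\ge2$ and $T\ge K/2$, the minimax value of $\mathsf{PUCal}$ lies between $\sqrt{KT}/5$ and $4\sqrt{KT}$, whether the adversary is oblivious or adaptive. The lower bound also holds for $\mathsf{UCal}$.*

For $T<K/2$, the same adversary visits each pair at most once and forces expected regret $T$. This matches the trivial upper bound $2T$ within a factor of two.

Theorem 2 allows the forecaster to know $\ell$. It therefore also recovers the side result of Luo et al. that the $O(\sqrt{KT})$ bound of Daskalakis and Syrgkanis (2016), for a known loss and an adversary with $K$ choices, has the optimal order.

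## 4 An Improved Bound for Lipschitz Losses

Luo et al. (2024) use a second algorithm, Follow-the-Leader, to obtain logarithmic regret for Lipschitz proper losses. Dirichlet forecasters are now known to combine logarithmic bounds with the worst-case rate (Dewasurendra, 2026; Frongillo et al., 2026b). Inequality (4) shows that Algorithm 1 does so too.

**Theorem 3.** *Suppose $\ell\in\mathcal L$ is $G$-Lipschitz in $p$ for the Euclidean norm. Against every adaptive adversary, Algorithm 1 has $\mathbb E[\mathrm{Reg}_\ell]\le2\sqrt2\,G(1+\log T)$.*

*Proof.* Use the notation of Lemma 2 with $\|n\|_1=t-1$, and put $N:=\|X\|_1\sim\mathrm{Binomial}(t-1,1/2)$. Then
$$\mathbb E\frac1{N+1}=\frac2t\sum_{j=1}^t\binom tj2^{-t}\le\frac2t.$$
When $\sigma_k=1$, we have $\mu(X')-\mu(X)=(e_i-\mu(X))/(N+1)$, which has norm at most $\sqrt2/(N+1)$. Since $\sigma_k$ is independent of $X$, inequality (4) gives
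$$\mathbb E[\ell(\mu(X),e_i)]-\Phi(n+e_i)+\Phi(n)\le\mathbb E\big[(1+\sigma_k)\big(\ell(\mu(X),e_i)-\lambda\big)\big]\le\mathbb E\frac{\sqrt2\,G}{N+1}\le\frac{2\sqrt2\,G}t.$$
Summing over $t$ as in the proof of Theorem 1 finishes the proof. ∎

## 5 Conclusion and Future Directions

Both sides of the rate $\Theta(\sqrt{KT})$ come from $\mathbb E|S_m|=\Theta(\sqrt m)$. The forecaster pays at most $2\,\mathbb E|S_k|/k$ for the $k$-th occurrence of a class, and the adversary extracts $\mathbb E|S_m|$ from a pair used $m$ times.

As in Luo et al. (2024), the upper bound concerns $\mathsf{PUCal}$. Our proof fixes the loss before averaging over the coins, so it does not bound $\mathsf{UCal}$ over all of $\mathcal L$. It would be interesting to know whether a similarly short argument can handle that stronger quantity.
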